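\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}

\title{A short proof of the spectral controllability criterion for
discrete-time linear systems on solvable Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discrete-time linear system $g_{k+1}=f_{u_k}(e)f_0(g_k)$ on a
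connected solvable Lie group, where $f_0$ is an automorphism. Ayala,
Cavalheiro, Cossich and Santana showed that it is controllable if the reachable
and controllable sets of the identity are open and all eigenvalues of $df_0$
have modulus one. We prove this by one short induction on the dimension, passing
at each step to the kernel of a complex-valued homomorphism $\chi$ with
$\chi\circ f_0=\lambda\chi$. The proof does not need their assumption that
$df_0$ is a product of exponentials of derivations. Homomorphisms of the same
kind give the converse on simply connected nilpotent groups, provided the points
$f_u(e)$ lie in a compact set.
\end{abstract}

\noindent\textbf{Key words:} discrete-time systems, solvable Lie groups,
reachable sets, controllability.

\section{Introduction}

The simplest discrete-time linear system is
\[
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\R^d,\quad u_k\in U,
\]
with $A$ invertible and $U$ a compact convex neighborhood of $0\in\R^m$. It is
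controllable exactly when $(A,B)$ satisfies the Kalman rank condition and the
spectrum of $A$ lies on the unit circle; see Sontag \cite[Section 3.6]{Son} and
Colonius, Cossich and Santana \cite{CCS}.

In \cite{CCS1}, the last three authors replaced $\R^d$ by a connected Lie group
$G$ and $A$ by an automorphism $f_0$. This gives the systems
\[
g_{k+1}=f_{u_k}(g_k),\qquad f_u(g)=f_u(e)f_0(g).
\]
Write $\cR$ for the set of points that can be reached from the identity $e$, and
$\cC$ for the set of points that can be steered to $e$. The main theorem of
Ayala, Cavalheiro, Cossich and Santana \cite[Theorem 23]{ACCS} says that the
system is controllable if $G$ is solvable, $\cR$ and $\cC$ are open, and all
eigenvalues of $df_0$ have modulus one. It is proved there under the standing
assumption that $df_0$ is a product of exponentials of derivations. The same
paper gives a converse for simply connected nilpotent groups and bounded
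controls.

The proof in \cite{ACCS} follows Da Silva's proof of the continuous-time theorem
\cite{DS16}. One first reduces to the nilradical. One then runs a double
induction, over the lower central series and over the Jordan filtration of each
generalized eigenspace, and corrects the errors with the
Baker--Campbell--Hausdorff formula. Discrete time also requires a distinction
between rational and irrational rotation angles. The solvable case is a step in
the later work \cite{CSC} on groups with finite semisimple center. The most
recent treatment we know, in continuous time and at an arbitrary base point,
keeps the same reduction and double induction \cite[Proposition 3.4]{DS26}.

The purpose of this note is to replace all of these steps by one. After passing
to the universal cover, a solvable group has a nonzero homomorphism
$\chi:G\to(\C,+)$ with $\chi\circ f_0=\lambda\chi$. Its kernel lies in $\cR$ by
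induction on the dimension, and this forces $\cR$ to contain a set
$\{|\chi|<\varepsilon\}$. When $|\lambda|\ge1$, that set is mapped into itself by
$f_0^{-1}$, and therefore all its powers lie in $\cR$. They cover $G$. The
argument applies to every automorphism with this spectrum and needs no
regularity in the control.

One ingredient is taken from earlier work: $\cR$ is stable under right
multiplication by any element whose backward orbit stays in $\cR$. This is
\cite[Lemma 3.1]{DS16} for full orbits, and \cite[Lemma 15]{ACCS} in discrete
time. For backward orbits see Ayala and Da Silva \cite[Proposition 3.1]{ADS} and
\cite[Lemma 3.1 and Proposition 3.3]{DS26}. We reprove it in one line. The
closest precedent for our inductive step is \cite[Proposition 3.4]{DS16}, which
passes from a normal subgroup to the whole group when the drift acts trivially
on the quotient. The maps $\chi$ are the group version of the left eigenvectors
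in the Hautus test. Our contribution is the induction along their kernels.

Section \ref{s2} constructs $\chi$ and isolates the one property of reachable
sets that the induction uses. Section \ref{s3} proves the controllability
theorem, and Section \ref{s4} proves the converse for simply connected nilpotent
groups with bounded controls.

\section{Preliminaries}\label{s2}

Lie groups are real and finite-dimensional, and homomorphisms are continuous. A
Lie subgroup need not be closed and carries its own Lie group topology. We write
$d\phi$ for the differential of $\phi$ at $e$, and eigenvalues are taken in
$\C$. We use only basic Lie theory, as in \cite[Chapter I]{Kna}. In particular,
on a connected, simply connected group every Lie algebra homomorphism integrates
to a unique group homomorphism, so automorphisms lift to universal covers.

\subsection{Automorphisms of Lie algebras and Lie groups}

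The following lemma is a standard piece of Lie theory.

\begin{lemma}\label{character}
Let $\phi$ be an automorphism of a connected, simply connected Lie group $H$
with Lie algebra $\fh$. Let $\fa\ne\fh$ be a $d\phi$-invariant subspace
containing $[\fh,\fh]$. Then there are an eigenvalue $\lambda$ of $d\phi$ on
$\fh/\fa$ and an open homomorphism $\chi$ from $H$ onto a nonzero real subspace
$V\subset\C$ such that $\ker\chi$ is connected and
\[
\chi\circ\phi=\lambda\chi .
\]
\end{lemma}

\begin{proof}
The real-linear maps $\ell:\fh\to\C$ that vanish on $\fa$ form a nonzero complex
vector space, on which $\ell\mapsto\ell\circ d\phi$ acts. Take an eigenvector
$\ell$, with eigenvalue $\lambda$, and put $V=\ell(\fh)$. Since $\ell$ vanishes
on $[\fh,\fh]$, it integrates to a homomorphism $\chi:H\to V$. This is a
surjective submersion, hence open. The homomorphisms $\chi\circ\phi$ and
$\lambda\chi$ have the same differential, so they are equal. Finally, let $N_0$
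be the identity component of $N=\ker\chi$. Then $H/N_0\to H/N\cong V$ is a
connected covering of a vector space, so $N=N_0$.
\end{proof}

We also recall the subgroups attached to an automorphism $\phi$ of a connected
Lie group $G$ with Lie algebra $\fg$. The proof of Theorem \ref{main} does not
use them. The generalized eigenspaces $\fg_\alpha\subset\fg_\C$ of $d\phi$
satisfy $[\fg_\alpha,\fg_\beta]\subset\fg_{\alpha\beta}$, as one sees by
iterating
\[
(d\phi-\alpha\beta)[X,Y]=[(d\phi-\alpha)X,d\phi\,Y]+\alpha[X,(d\phi-\beta)Y].
\]
Hence
\[
\fg^{+,0}=\fg\cap\bigoplus_{|\alpha|\ge1}\fg_\alpha,\qquad
\fg^{-,0}=\fg\cap\bigoplus_{|\alpha|\le1}\fg_\alpha
\]
are $d\phi$-invariant subalgebras. The corresponding connected Lie subgroups are
denoted by $G^{+,0}$ and $G^{-,0}$, and $\phi$ restricts to an automorphism of
each. Replacing $\phi$ by $\phi^{-1}$ interchanges them.

\subsection{Linear systems and their reachable sets}

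Let $G$ be a connected Lie group and $U$ any set with a distinguished element
$0$. A \emph{linear system} on $G$ is
\begin{equation}\label{system}
g_{k+1}=f_{u_k}(g_k),\qquad u_k\in U,
\end{equation}
where $f_0$ is an automorphism of $G$ and $f_u(g)=f_u(e)f_0(g)$ for all $u\in U$
and $g\in G$. A \emph{transition of length $k$} is a map
$F=f_{u_{k-1}}\circ\dots\circ f_{u_0}$. By induction on $k$,
\begin{equation}\label{solution}
F(g)=F(e)f_0^k(g).
\end{equation}
The \emph{reachable set} $\cR$ consists of the points $F(e)$, and the
\emph{controllable set} $\cC$ of the points $F^{-1}(e)$, where $F$ runs over all
transitions. Both contain $e$. The system is \emph{controllable} if any point
can be sent to any other by a transition, that is, if $\cR=\cC=G$.

Since
\begin{equation}\label{reverse}
f_u^{-1}(g)=f_0^{-1}\bigl(f_u(e)^{-1}\bigr)\,f_0^{-1}(g),
\end{equation}
the maps $f_u^{-1}$ also form a linear system, the \emph{reversed system}. Its
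automorphism is $f_0^{-1}$ and its reachable set is $\cC$.

\begin{definition}
Let $\phi$ be an automorphism of a Lie group $H$. A subset $R\subset H$ is a
\emph{$\phi$-semigroup} if for each $x\in R$ there is an integer $k\ge0$ such
that $x\,\phi^k(R)\subset R$.
\end{definition}

For $\phi=\mathrm{id}$ this is an ordinary subsemigroup.

\begin{lemma}\label{reach}
The set $\cR$ is an $f_0$-semigroup, and $\cC$ is an $f_0^{-1}$-semigroup.
\end{lemma}

\begin{proof}
If $x=F(e)$ with $F$ of length $k$, then $xf_0^k(\cR)=F(\cR)\subset\cR$ by
\eqref{solution}. For $\cC$, use the reversed system.
\end{proof}

\begin{lemma}\label{rules}
Let $R\subset H$ be a $\phi$-semigroup.
\begin{itemize}
\item[(a)] If $B\subset R$ and $B\subset\phi(B)$, then $RB\subset R$.
\item[(b)] If $p:H'\to H$ is a homomorphism and $\phi'$ is an automorphism of
$H'$ with $p\circ\phi'=\phi\circ p$, then $p^{-1}(R)$ is a $\phi'$-semigroup. It
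is a neighborhood of $e$ whenever $R$ is.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x\in R$ and $k$ as in the definition,
$xB\subset x\phi^k(B)\subset x\phi^k(R)\subset R$.

(b) For $x\in p^{-1}(R)$, the integer $k$ that works for $p(x)$ works for $x$.
The last assertion is the continuity of $p$.
\end{proof}

\section{Controllability on solvable Lie groups}\label{s3}

\subsection{General results}

In a connected group, a subsemigroup that is a neighborhood of $e$ is the whole
group. The controllability theorem is the following variant of this fact.

\begin{proposition}\label{key}
Let $\phi$ be an automorphism of a connected solvable Lie group $H$ such that
all eigenvalues of $d\phi$ have modulus at least $1$. If a $\phi$-semigroup $R$
is a neighborhood of $e$, then $R=H$.
\end{proposition}

\begin{proof}
We use induction on $\dim H$, the case of dimension $0$ being trivial. By Lemma
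\ref{rules}(b) we may pull $R$ back to the universal cover, and so assume that
$H$ is simply connected. Solvability gives $[\fh,\fh]\ne\fh$. Take
$\chi:H\to V$ and $\lambda$ from Lemma \ref{character} with $\fa=[\fh,\fh]$.
Then $|\lambda|\ge1$.

The group $N=\ker\chi$ is connected, solvable and of smaller dimension. Also
$\phi(N)=N$, and the eigenvalues of $d(\phi|_N)$ are among those of $d\phi$. By
Lemma \ref{rules}(b), the induction hypothesis applies to $R\cap N$. Thus
$N\subset R$, and Lemma \ref{rules}(a) gives $RN\subset R$.

This means that $R=\chi^{-1}(\chi(R))$. As $\chi$ is open, $\chi(R)$ is a
neighborhood of $0$ in $V$. So for some $\varepsilon>0$,
\[
B:=\{h\in H:|\chi(h)|<\varepsilon\}\subset R .
\]
Now $\phi(B)=\{h\in H:|\chi(h)|<|\lambda|\varepsilon\}\supset B$, so Lemma
\ref{rules}(a) gives $RB\subset R$. Hence $B^n\subset R$ for all $n\ge1$. Since
$B$ is a symmetric neighborhood of $e$ and $H$ is connected, these powers cover
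$H$.
\end{proof}

We first deduce \cite[Theorem 22]{ACCS}. From here on, $G^{+,0}$ and $G^{-,0}$
refer to $f_0$.

\begin{theorem}\label{unstable}
Let \eqref{system} be a linear system on a connected solvable Lie group $G$. If
$\cR$ is a neighborhood of $e$, then $G^{+,0}\subset\cR$. If $\cC$ is a
neighborhood of $e$, then $G^{-,0}\subset\cC$.
\end{theorem}

\begin{proof}
By Lemmas \ref{reach} and \ref{rules}(b), Proposition \ref{key} applies to the
subset $\cR\cap G^{+,0}$ of $H=G^{+,0}$. For $\cC$, use the reversed system.
\end{proof}

The main theorem follows directly from the proposition.

\begin{theorem}\label{main}
Let \eqref{system} be a linear system on a connected solvable Lie group $G$.
Suppose that $\cR$ and $\cC$ are open, or merely neighborhoods of $e$, and that
all eigenvalues of $df_0$ have modulus one. Then the system is controllable.
\end{theorem}

\begin{proof}
By Lemma \ref{reach}, Proposition \ref{key} applies with $H=G$ both to
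$(\phi,R)=(f_0,\cR)$ and to $(\phi,R)=(f_0^{-1},\cC)$. Hence $\cR=\cC=G$.
\end{proof}

\begin{remark}
Proposition \ref{key} also gives the continuous-time inclusion of \cite{DS16}.
There the drift generates a flow of automorphisms $\varphi_t$ with
$d\varphi_t=e^{t\mathcal D}$. The sets $\mathcal A_t$ reachable from $e$ at time
$t$ increase with $t$ and satisfy
$\mathcal A_{s+t}=\mathcal A_s\varphi_s(\mathcal A_t)$
\cite[Proposition 2.13]{DS16}. Each point of $\mathcal A=\bigcup_t\mathcal A_t$
is therefore reached at an integer time, and $\mathcal A$ is a
$\varphi_1$-semigroup. If $G$ is solvable and $\mathcal A$ is open, the proof of
Theorem \ref{unstable} shows that $\mathcal A$ contains the connected subgroup
belonging to the eigenvalues of $\mathcal D$ with nonnegative real part.
\end{remark}

\subsection{An example on the affine group}

Here is a system covered by Theorem \ref{main} that does not satisfy the
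standing assumption of \cite[Section 3]{ACCS}.

\begin{example}
Let $G=(0,\infty)\times\R$ with the product
$(x_1,y_1)(x_2,y_2)=(x_1x_2,\,y_2+x_2y_1)$. Take $U=[-1,1]$ and
\[
f_u(x,y)=(1+u/2,\,u)\,(x,-y).
\]
Then $df_0=\operatorname{diag}(1,-1)$ has negative determinant, so it is not a
product of exponentials. The map
\[
(u,v)\longmapsto f_v(f_u(e))=\bigl((1+u/2)(1+v/2),\ -u+v(1+u/2)\bigr)
\]
has Jacobian determinant $1$ at the origin. Its image $W\subset\cR$ is thus a
neighborhood of $e$. Since $f_0^2=\mathrm{id}$, formula \eqref{solution} gives
$W^{-1}\subset\cC$. By Theorem \ref{main}, the system is controllable.
\end{example}

\section{Controllability on nilpotent Lie groups}\label{s4}

We say that \eqref{system} has \emph{bounded controls} if $\{f_u(e):u\in U\}$ is
relatively compact in $G$. By \eqref{reverse}, the reversed system then has
bounded controls too. The condition holds when $U$ is compact and $f_u(e)$
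depends continuously on $u$, which is what the proof of \cite[Lemma 30]{ACCS}
uses. It cannot be omitted below: on $\R$, the system $x\mapsto x/2+u$ with
$U=\R$ is controllable.

The next two statements are \cite[Proposition 31 and Theorem 33]{ACCS}.

\begin{proposition}\label{converse}
Let \eqref{system} be a linear system with bounded controls on a connected,
simply connected nilpotent Lie group $G$. Then $\cR=G$ if and only if $\cR$ is
open and $G=G^{+,0}$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{unstable}. For necessity, suppose that
$\fg^{+,0}\ne\fg$. We show that $\cR\ne\cG$, where $\cG=G$ is the whole group.

First, $\fa:=\fg^{+,0}+[\fg,\fg]$ is a proper subspace. Indeed, suppose that
$\fa=\fg$, and let $\fc_1=\fg$, $\fc_{j+1}=[\fg,\fc_j]$ be the lower central
series. If $\fg=\fg^{+,0}+\fc_j$, then $[\fg,\fg]\subset\fg^{+,0}+\fc_{j+1}$,
because $\fg^{+,0}$ is a subalgebra. Hence $\fg=\fa=\fg^{+,0}+\fc_{j+1}$. By
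induction and nilpotency, $\fg=\fg^{+,0}$, a contradiction.

All eigenvalues of $df_0$ on $\fg/\fa$ have modulus less than $1$. Lemma
\ref{character} therefore gives an unbounded homomorphism $\chi:G\to\C$ with
$\chi\circ f_0=\lambda\chi$ and $|\lambda|<1$. Put
$M=\sup_u|\chi(f_u(e))|<\infty$. Since
\[
\chi(f_u(g))=\chi(f_u(e))+\lambda\chi(g),
\]
every $f_u$ maps the set $\{|\chi|\le M/(1-|\lambda|)\}$ into itself. This
proper subset of $G$ contains $e$, and so it contains $\cR$.
\end{proof}

\begin{theorem}
A linear system with bounded controls on a connected, simply connected nilpotent
Lie group is controllable if and only if $\cR$ and $\cC$ are open and all
eigenvalues of $df_0$ have modulus one.
\end{theorem}

\begin{proof}
Apply Proposition \ref{converse} to the system and to the reversed system. It
shows that $\cR=\cC=G$ if and only if both sets are open and
$G=G^{+,0}=G^{-,0}$. The last condition says that all eigenvalues of $df_0$ have
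modulus one.
\end{proof}

\end{document}
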